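# Function Estimation from Smoothness Alone in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how much smoothness reduces the sample size for learning a function on $[0,1]^d$ from uniformly distributed inputs when $d$ is large. Derivatives are measured against the maximum norm. For functions with $s$ bounded derivatives, the metric entropy in $L_1$ and in $L_2$ is

$$\Big(1+\frac{\Theta(\epsilon^{-2/(s+1)})}{d}\Big)^{d(s+1)/(2s)}$$

up to a factor $O(\log 2d)$, simultaneously for all $d$ and all small $\epsilon$. Thus the classical order $\epsilon^{-d/s}$ saturates at $\exp\Theta(\epsilon^{-2/(s+1)})$ as $d$ grows. Under the derivative bounds $r!\gamma^r$, which are of the kind satisfied by $\tanh$ networks, the entropy saturates at $\exp\Theta(\gamma^2\log^2(1/\epsilon))$. These covers give sample sizes for every Lipschitz cost function, and we prove corresponding lower bounds for all estimators.

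## 1 Introduction

Rao, Protopopescu and Qiao [17] proposed deriving sample sizes for sigmoidal networks from the smoothness of the functions they compute. They sought explicit constants in the covering number of functions that are Lipschitz for the maximum norm, and asked whether further differentiability gives a smaller cover. For fixed $d$ it does: by Kolmogorov and Tikhomirov [11], $s$ derivatives give entropy of order $\epsilon^{-d/s}$. The constant in that estimate depends on $d$, however, and when $d$ is large it determines the sample size. We answer the question with this dependence included, for covers in $L_1$ and $L_2$.

The estimation problem is as follows. We observe iid points $X_1,\dots,X_n$ with law $P_X$ on $[0,1]^d$, and can evaluate a cost $\Theta(X_i,y)$ of predicting $y$ at $X_i$. An example is $\Theta(x,y)=|f_0(x)-y|$ for an unknown target $f_0$. Given a class $\mathcal F$, we want an $\hat f$ whose expected cost

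$$I(\hat f)=\int\Theta(x,\hat f(x))\,dP_X$$

is within $\epsilon$ of $\inf_{\mathcal F}I$. We consider two properties that the members of $\mathcal F$ may have.

(a) **Finite Smoothness:** The derivatives up to order $s$ are bounded by $1$. For $d\ge\epsilon^{-2/(s+1)}$, the entropy is $\exp\Theta(\epsilon^{-2/(s+1)})$ up to a factor $\log 2d$. For smaller $d$ it is $\Theta(1)^d\,d^{-d(s+1)/(2s)}\epsilon^{-d/s}$.

(b) **Infinite Smoothness:** The derivative of each order $r$ is bounded by $r!\gamma^r$. For small $\epsilon$ and large $d$, the entropy is $\exp\Theta(\gamma^2\log^2(1/\epsilon))$ up to a factor $\log 2d$. Infinite differentiability of this kind therefore lowers the sample size from exponential to quasi-polynomial in $1/\epsilon$, and cannot by itself make it polynomial.

The exponent $2/(s+1)$ arises because, for a function with exponentially many degrees of freedom in $k$ variables, the first derivative costs a factor $k$ and each further derivative costs only $\sqrt k$.

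These results relate to earlier work in the following ways.

(a) For functions that are Lipschitz in the Euclidean norm, the entropy grows as a power of $d$ with exponent of order $\epsilon^{-2}$ (Bizeul and Klartag [3]). For the maximum norm, Austin [1] extended Friedgut's theorem [7] and showed that Lipschitz functions are close to functions of boundedly many coordinates. Logarithmic growth in $d$ at fixed $\epsilon$ follows from his theorem. Our contribution is the joint dependence on accuracy, dimension and smoothness.

(b) Eskenazis, Ivanisvili and Streck [6] estimated the entropy of bounded polynomials on the discrete cube, up to an additive term depending on degree and accuracy. That dependence is what matters here. Kelman, Kindler, Lifshitz, Minzer and Safra [10] used random splittings of the variables to prove Fourier concentration bounds of the form $2^{O(k\log k)}$. We also split the variables, but estimate entropy directly. A subadditivity inequality with constant one (Lemma 3.1) then avoids the factor $\log k$.

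(c) We borrow several standard devices: conditioning on random probes to remove correlations [14, 16], passing to binary digits [5], semigroup duality [12], and Littlewood's use of random signs [13]. The lower bounds use random series [9] and a hierarchy of sparse defects of the type introduced by Gács [8].

The sample sizes require an assumption on $P_X$. Some assumption is necessary for $s=1$, since every function $\{0,1\}^d\to[0,1]$ is 1-Lipschitz. We make no claim about running time. For a network of known small architecture, counting parameters can give better bounds than smoothness does.

Section 2 fixes notation. Section 3 proves the covering estimates, with upper bounds in Sections 3.1–3.3 and lower bounds in Section 3.4. Section 4 derives the sample sizes.

## 2 Preliminaries

The letters $c,C$ denote positive constants that depend at most on the integer $s\ge1$ and may change between occurrences. Norms $\|\cdot\|_p$ refer to the uniform probability measure. The *entropy* $H_p(\epsilon,\mathcal F)$ is the natural logarithm of the least number of closed $L_p$-balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal F$.

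For $f:[0,1]^d\to\mathbb R$ put

$$\|D^rf\|=\sup_x\ \sup_{|h_1|_\infty,\dots,|h_r|_\infty\le1}|D^rf(x)[h_1,\dots,h_r]|.$$

Thus $\|D^0f\|$ is the supremum of $|f|$, and $\|D^1f\|=\sup_x\sum_i|\partial_if(x)|$ is the Lipschitz constant for the maximum norm. Our classes are

$$\mathcal C^s_d=\{f\in C^s:\|D^rf\|\le1\text{ for }0\le r\le s\},$$

$$\mathcal A^\gamma_d=\{f\in C^\infty:\|D^rf\|\le r!\gamma^r\text{ for all }r\ge0\},\qquad\gamma\ge1.$$

Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimate places every network $\sum_ja_j\tanh(\gamma(b_j^Tx+t_j))$ with $\sum_j|a_j|\le1$ and $|b_j|_1\le\pi/4$ in $\mathcal A^\gamma_d$, whatever its width.

For $F:\{\pm1\}^n\to\mathbb R$, let $\hat F(S)$ be its Walsh coefficients. The projection $P_k$ keeps the terms with $|S|\le k$. The Markov operator $T_\rho$, $0\le\rho\le1$, multiplies $\hat F(S)$ by $\rho^{|S|}$. With $x^{\oplus i}$ denoting $x$ with its $i$th entry flipped, put

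$$\mathsf d_iF(x)=\tfrac12\big(F(x)-F(x^{\oplus i})\big),\qquad \operatorname{Inf}(F)=\sum_i\|\mathsf d_iF\|_1.$$

In Sections 3.1 and 3.2, random objects take finitely many values. An *observation* of a random function $F$ is any random variable $Z$ jointly distributed with it, and $\operatorname{MI}(F;Z)$ is their mutual information in bits. For a positive semidefinite operator $W$, write $\|u\|_W^2=\langle u,Wu\rangle$ and

$$\mathcal E_W(F\mid Z)=E\,\|F-E[F\mid Z]\|_W^2 .$$

Besides the inequalities of Hoeffding, Khinchin, Pinsker and Fano, we use the following facts.

* *Hypercontractivity* [15]: $\|P_kF\|_2^2\le3^k\|F\|_{4/3}^2$.
* *Gaussian concentration* [4]: a $\sigma$-Lipschitz function of independent standard normal variables deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2\sigma^2}$.
* *Dudley's bound* [4], in this special case: a centered Gaussian process on a ball of radius $O(1)$ in $\mathbb R^\nu$, with variances $O(1)$ and increments of standard deviation $O(|x-y|)$, has expected supremum $O(\sqrt\nu)$.
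* *The reverse logarithmic Sobolev inequality* [2, Section 5.5]: on a compact manifold of nonnegative Ricci curvature, for $w>0$,

$$t\,\frac{|\nabla e^{t\Delta}w|^2}{e^{t\Delta}w}\le e^{t\Delta}(w\log w)-e^{t\Delta}w\,\log e^{t\Delta}w.\tag{2.1}$$

## 3 Covering Properties of Smooth Functions

Throughout, let

$$m=\epsilon^{-2/(s+1)},\qquad\kappa=\frac{s+1}{2s},\qquad\Gamma(m)=(1+m/d)^{\kappa d}.$$

**Theorem 3.1** *For all $d\ge1$ and $0<\epsilon\le c$,*

$$\max\{c\,\Gamma(cm),\log d\}\le H_1(\epsilon,\mathcal C_d^s)\le H_2(\epsilon,\mathcal C_d^s)\le\Gamma(Cm)\log 2d.$$

**Theorem 3.2** *For all $d,\gamma\ge1$ and $0<\epsilon\le1/2$,*

$$H_2(\epsilon,\mathcal A^\gamma_d)\le e^{C\gamma^2\log^2(1/\epsilon)}\log2d.$$

*If $\epsilon\le c\gamma^{-16}$ and $d\ge\epsilon^{-1/4}$, then*

$$H_1(\epsilon,\mathcal A^\gamma_d)\ge\max\{e^{c\gamma^2\log^2(1/\epsilon)},\log d\}.$$

### 3.1 Rows and Columns

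We measure a random function by summing its estimation errors over geometrically increasing information budgets. The next lemma shows that this sum is subadditive over rows and columns. The constant must be one, because we shall iterate the lemma.

**Lemma 3.1** *Let $F:\mathcal X\times\mathcal Y\to[-1,1]$ be a random function on a finite product, with rows $F_y=F(\cdot,y)$ and columns $F^x=F(x,\cdot)$. Let $W_1,W_2$ be symmetric operators on $L_2(\mathcal X),L_2(\mathcal Y)$, with $0\le W_i\le\mathrm{Id}$ and $L_\infty$ operator norms at most $B$. Let $R\ge1$ and $0<\eta\le1$.*

*Suppose that for integers $0\le u,v\le T$ we have observations with $\operatorname{MI}(F_y;U_y^u)\le2^uR$ and $\operatorname{MI}(F^x;V_x^v)\le2^vR$. Then there are observations $Z_0,\dots,Z_T$ with*

$$\operatorname{MI}(F;Z_t)\le2^{t+1}(T+1)R^2\eta^{-2}$$

*such that, for $W=W_1\otimes W_2$,*

$$\sum_t\mathcal E_W(F\mid Z_t)\le\sum_uE_y\mathcal E_{W_1}(F_y\mid U_y^u)+\sum_vE_x\mathcal E_{W_2}(F^x\mid V_x^v)+16B^2(T+1)^2\eta .$$

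**Proof:** Generate each given observation from its row or column with independent randomness. Put $Z_{T+1}=F$ and construct $Z=Z_t$ from $Z'=Z_{t+1}$ as follows.

A *$v$-probe* is a pair $(x,V')$, where $x$ is uniform and $V'$ is drawn afresh from the conditional law of $V_x^v$ given $Z'$. For each $v\le t$, let $n_v=\lceil2^{t-v}R\eta^{-2}\rceil$, choose a number uniformly from $\{0,\dots,n_v-1\}$, and draw that many $v$-probes. Make all these choices independently given $Z'$, and let $Z$ record them. The sequence

$$(F,U,V)\to Z_{T+1}\to Z_T\to\dots\to Z_0$$

is a Markov chain. By conditional independence and data processing,

$$\operatorname{MI}(F;Z)\le\operatorname{MI}(Z';Z)\le\sum_{v\le t}n_v2^vR,$$

which gives the information bound.

Fix $u+v=t$, and let $(x,V')$ be one further $v$-probe. Averaging the chain rule over the number of $v$-probes in $Z$ gives, for every $y$,

$$E_x\operatorname{MI}(U_y^u;V'\mid Z)\le\operatorname{MI}(U_y^u;Z')/n_v\le\eta^2.\tag{3.1}$$

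Define

$$F_1(x,y)=E[F(x,y)\mid U_y^u,Z]-E[F(x,y)\mid Z],\qquad\alpha=E[F_1\mid Z',Z],$$

and define $F_2,\beta$ in the same way using $V_x^v$.

At a fixed $(x,y)$, the value of $W_1F_1$ is a function $a(U_y^u,Z)$ with $E[a\mid Z]=0$. The value of $W_2F_2$ is a function $b(V_x^v,Z)$. Both are bounded by $2B$. Given $(Z',Z)$, the variable $V'$ is independent of $U_y^u$ and has the law of $V_x^v$. Therefore, by Pinsker's inequality and (3.1),

$$E\langle\alpha,W\beta\rangle=E\langle W_1\alpha,W_2\beta\rangle=E_{x,y}E[a(U_y^u,Z)\,b(V',Z)]\le8B^2\eta.\tag{3.2}$$

Let $M_t=E[F\mid Z']-E[F\mid Z]$, and put

$$a_u(t)=E_y\mathcal E_{W_1}(F_y\mid U_y^u,Z_t),\qquad b_v(t)=E_x\mathcal E_{W_2}(F^x\mid V_x^v,Z_t).$$

Row $y$ of $M_t-\alpha$ is the conditional expectation, given $(Z',Z)$, of

$$E[F_y\mid U_y^u,Z',Z]-E[F_y\mid U_y^u,Z].$$

Jensen's inequality, the Markov property and $W\le W_1\otimes\mathrm{Id}$ now give

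$$E\|M_t-\alpha\|_W^2\le a_u(t)-a_u(t+1).$$

The same holds for $\beta$ and $b_v$. Expanding $\|M_t-\alpha-\beta\|_W^2\ge0$ shows that

$$\|M_t\|_W^2\le\|M_t-\alpha\|_W^2+\|M_t-\beta\|_W^2+2\langle\alpha,W\beta\rangle.$$

Together with (3.2), this yields

$$E\|M_t\|_W^2\le a_u(t)-a_u(t+1)+b_v(t)-b_v(t+1)+16B^2\eta.$$

Sum over the $t+1$ pairs with $u+v=t$, and then over $t\le T$. By orthogonality of martingale increments, the left side becomes

$$\sum_t(t+1)E\|M_t\|_W^2=\sum_t\mathcal E_W(F\mid Z_t).$$

The right side telescopes for each $u$ and each $v$. Removing the conditioning on $Z_t$ can only increase $a_u$ and $b_v$, and the lemma follows. □

### 3.2 Bounded Functions of Small Influence

**Lemma 3.2** *Let $k\ge1$ and $0<\delta\le1/2$. Let $\mathcal B$ be the class of $F:\{\pm1\}^n\to[-1,1]$ with $\operatorname{Inf}(F)\le8k$. Then*

$$H_2(\delta,P_k\mathcal B)\le\exp\!\Big(C\log\tfrac1\delta\,\big(k+\log\tfrac1\delta\big)\Big)\log(n+2).$$

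**Proof:** For any random $F:\{\pm1\}^n\to[-1,1]$, with $n\ge0$, write $q=E\operatorname{Inf}(F)$ and

$$D_k(F,t)=\inf\{\mathcal E_{P_k}(F\mid Z):\operatorname{MI}(F;Z)\le2^t\log_2(n+2)\}.$$

*A first estimate.* Following [7], let $J=J(F)$ consist of the $\min(a,n)$ variables with largest $\|\mathsf d_iF\|_1$. Let $F_J$ be the average of $F$ over the other variables. Hypercontractivity and $\min(1,z)\le z^{2/3}$ give

$$\|P_k(F-F_J)\|_2^2\le\min\Big\{1,\ 3^k\sum_{i\notin J}\|\mathsf d_iF\|_1^{3/2}\Big\}\le3^ka^{-1/3}\operatorname{Inf}(F).\tag{3.3}$$

Take $a=2^b-1$. Observe $J$ and the at most $2^{bk}$ coefficients of $P_kF_J$, rounded to multiples of $2^{-bk}$. This uses at most $2^{2bk+2}\log_2(n+2)$ bits and adds at most $2^{-bk}$ to the squared error. For $t\ge4k$, the choice $b=\lfloor(t-2)/2k\rfloor$ gives

$$D_k(F,t)\le2\cdot3^k2^{-t/6k}(1+q).$$

Consequently,

$$\sum_{t\ge0}D_k(F,t_0+t)\le2^{-k}(1+q)\qquad\text{if }t_0\ge48k^2.\tag{3.4}$$

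*The induction.* Let $\ell$ exceed a sufficiently large absolute constant. Define

$$k_j=\ell2^j(1+2^{-j/4}),\qquad\tau_0=192\ell^2,\qquad\tau_{j+1}=2\tau_j+C_1\ell2^{3j/4}.$$

Then $192\ell^22^j\le\tau_j\le C\ell^22^j$. We claim that, for suitable absolute constants $c_0,C_1$, every random $F$ satisfies

$$\sum_{t\ge0}D_{k_j}(F,\tau_j+t)\le2^{-c_0\ell}(2-2^{-j})(2^j+q).\tag{3.5}$$

The case $j=0$ is (3.4). Assume the claim for $j$, and set

$$k=k_{j+1},\qquad h=\ell2^{j/4},\qquad r=\lceil\ell2^{3j/4}\rceil,\qquad T=\lceil48k^2\rceil.$$

Note that $h\le k\le4h^4$. By (3.4), the terms with $t>T$ contribute at most $2^{-k}(1+q)$.

For the other terms, first observe $J$ with $a=\lceil2^{8k}\rceil$. By (3.3), replacing $F$ with $F_J$ adds at most $2^{-k}q$ to each term. Now condition on $J$. The random function $F_J$ has at most $a$ variables, where $\log_2(a+2)\le10k$, and $\operatorname{Inf}(F_J)\le\operatorname{Inf}(F)$.

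We need a degree cutoff with small $L_\infty$ operator norm. Let $k_-$ be the midpoint of $k/2$ and $k_j$; these two numbers differ by $(1-2^{-1/4})\ell2^{3j/4}$. Choose $\rho$ with $\rho^{(k_-+k_j)/2}=1/2$, and put

$$w(i)=P\{\operatorname{Bin}(r,\rho^i)\ge r/2\}.$$

Both $\rho^{k_-}$ and $\rho^{k_j}$ are at distance at least $c2^{-j/4}$ from $1/2$. Hoeffding's inequality therefore gives

$$w(i)\ge1-2^{-ch}\quad(i\le k_-),\qquad w(i)\le2^{-ch}\quad(i>k_j).$$

The operator that multiplies degree $i$ by $w(i)$ is

$$\sum_{b\ge r/2}\binom rbT_\rho^b(\mathrm{Id}-T_\rho)^{r-b},$$

so its $L_\infty$ norm is at most $3^r$.

Let $A$ be a uniformly random subset of $J$. If $|S|\le k$, each of $|S\cap A|$ and $|S\setminus A|$ exceeds $k_-$ with probability at most $2^{-ch}$. By averaging, we can fix $A$ so that

$$\sum_{|S|\le k}\big(1-w(|S\cap A|)\,w(|S\setminus A|)\big)E[\widehat{F_J}(S)^2\mid J]\le4\cdot2^{-ch}.$$

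Let $W_1,W_2$ be the cutoff operators on the variables in $A$ and $J\setminus A$. For every observation $Z$, we then have

$$\mathcal E_{P_k}(F_J\mid Z)\le\mathcal E_{W_1\otimes W_2}(F_J\mid Z)+4\cdot2^{-ch}.$$

Also $W_i\le P_{k_j}+2^{-ch}\mathrm{Id}$.

Apply (3.5) to the rows and columns, choosing observations within $2^{-h}$ of the infima. Then apply Lemma 3.1 with

$$R=10k\,2^{\tau_j},\qquad B=3^r,\qquad\eta=9^{-r}2^{-h}.$$

Including $J$, the $t$th observation carries at most

$$a\log_2(n+2)+2^{t+1}(T+1)R^2\eta^{-2}\le2^{\tau_{j+1}+t}\log_2(n+2)$$

bits if $C_1$ is large. Here we used $a\le2^{2\tau_j}$.

The average influences of rows and columns add up to $\operatorname{Inf}(F_J)$. Averaging over $J$ and collecting the errors gives

$$\sum_{t\ge0}D_k(F,\tau_{j+1}+t)\le2^{-c_0\ell}(2-2^{-j})(2^{j+1}+q)+Ch^{16}2^{-ch}(1+q).$$

Since $h\ge\ell$ and $2^j\le h^4$, the last term is at most $2^{-c_0\ell-j-1}(1+q)$ when $c_0\le c/2$ and $\ell$ is large. This proves (3.5).

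*From information to covers.* Return to the $k$ of the statement. Let $F$ be uniform on $N$ members of $\mathcal B$ whose projections under $P_k$ are more than $\delta$ apart. Take $\ell=C\log(1/\delta)$ and the least $j\ge0$ with $\ell2^j\ge k$. The terms of (3.5) are nonincreasing, so

$$D_k(F,\tau_j+2^j)\le2^{1-c_0\ell}(1+8\ell)<\delta^2/16.$$

Some observation within this budget therefore identifies $F$ with probability at least $3/4$. Fano's inequality gives

$$\tfrac34\log_2N\le1+2^{\tau_j+2^j}\log_2(n+2).$$

Finally, $\tau_j+2^j\le C\ell(k+\ell)$, and a maximal separated set is a cover. □

We now transfer this to $[0,1]^d$. The binary digits of the coordinates give a Walsh basis, indexed by finite sets of pairs $(i,j)$, where $i$ is a coordinate and $j\ge1$ a digit position. We keep the notation $P_k$ for this basis. Let $\Pi_k$ be the orthogonal projection onto sums of functions of at most $k$ coordinates.

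For a locally Lipschitz $u$ on the open cube, define

$$\mathcal Gu=\sum_i\sqrt{x_i(1-x_i)}\,|\partial_iu|,\qquad\mathcal V(q)=\{u:|u|\le1,\ \|\mathcal Gu\|_1\le q\}.$$

**Lemma 3.3** *Let $k\ge1$, $0<\delta\le1/2$ and $\ell=\log_2(1/\delta)$. Then*

*(a) $H_2(\delta,P_k\mathcal V(k))\le e^{C\ell(k+\ell)}\log2d$;*

*(b) $H_2(\delta,\Pi_k\mathcal V(k))\le e^{Ck\ell^2}\log2d$;*

*(c) $H_2(\delta,\mathcal V(k\delta^2))\le e^{Ck\ell^2}\log2d$.*

**Proof:** Integrating along the segment traversed when a digit is flipped gives

$$\|\mathsf d_{(i,j)}u\|_1\le\int|\partial_iu|\operatorname{dist}(x_i,2^{1-j}\mathbb Z)\,dx.$$

The distance is at most $\min(2^{-j},x_i,1-x_i)\le2^{-j/2}\sqrt{2x_i(1-x_i)}$. Hence, for $|u|\le1$,

$$\sum_S\hat u(S)^2\sum_{(i,j)\in S}2^{j/4}\le\sum_{i,j}2^{j/4}\|\mathsf d_{(i,j)}u\|_1\le8\|\mathcal Gu\|_1.\tag{3.6}$$

For (a), average over the digits beyond position $C\log(k/\delta)$. By (3.6), this changes $u$ by at most $\delta/2$ in $L_2$ and leaves influence at most $8k$. Apply Lemma 3.2.

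For (b), suppose $S$ meets at most $k$ coordinates and $|S|>kL$. At least $kL/2$ of its elements have position greater than $L/2$. By (3.6), all such sets together carry squared mass at most $\delta^2/4$ if $L=C\ell$. Thus $\Pi_ku$ is within $\delta/2$ of $\Pi_kP_{kL}u$, and (a) applies.

For (c), (3.6) gives $\|u-P_{32k}u\|_2\le\delta/2$. Apply (a) again. □

### 3.3 Upper Bounds

We first remove the boundedness assumption. Write $[u]_b$ for $u$ truncated to $[-b,b]$.

**Lemma 3.4** *Let $\mathcal W$ be a class of functions with $\|\mathcal Gu\|_8\le\Lambda$ and $\|u\|_4\le M\Lambda$, where $M\ge1$. For $k\ge1$ and $\lambda\ge2$,*

$$H_4(\Lambda/k,\mathcal W)\le e^{Ck}\log2M\,\log2d,$$

$$H_2\big(\Lambda/(k\lambda),\Pi_k\mathcal W\big)\le e^{Ck\log^2\lambda}\log2M\,\log2d.$$

**Proof:** We begin by showing that, for $K\ge1$,

$$H_4\big(\tfrac14,\{u:\|u\|_4\le1,\ \|\mathcal Gu\|_8\le K\}\big)\le e^{CK}\log2d.\tag{3.7}$$

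Write $u=\sum_{j\ge0}2^ju_j$, where $u_0=[u]_1$ and $2^ju_j=[u]_{2^j}-[u]_{2^{j-1}}$. Then $|u_j|\le1$, and $u_j$ is nonzero on a set of measure at most $16\cdot2^{-4j}$. Hölder's inequality gives

$$\|\mathcal Gu_j\|_1\le16K2^{-9j/2}.$$

We cover $u_j$ in $L_2$ with radius $\delta_j$, where $\delta_j^2=c2^{-17j/4}$, using centers bounded by $1$. The total error in $L_4$ is at most

$$\sum_j2^j(4\delta_j^2)^{1/4}\le\tfrac14$$

when $c$ is small.

For $j\le4\log_2K+C$, Lemma 3.3(c) with $k=\max(1,CK2^{-j/4})$ bounds the entropy of the $j$th layer by $e^{CK}\log2d$. For larger $j$, the function $u_j$ vanishes on at least half the cube. Then (3.6) gives

$$\|u_j\|_2^2\le2\operatorname{Var}(u_j)\le16\|\mathcal Gu_j\|_1\le\delta_j^2,$$

so the single center $0$ suffices. This proves (3.7).

Now normalize $\Lambda=1$. Given a subset of $\mathcal W$ of $L_4$-diameter at most $r$, subtract one of its members and divide by $r$. By (3.7) with $K=\max(1,2/r)$, the subset splits into pieces of diameter at most $r/2$. Starting from $r=2M$, we reach diameter $1/k$ in at most $\log_2(4Mk)$ steps, each with $K\le2k$. This proves the first bound.

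For the second, fix a member $u'$ of each final piece. For $u$ in that piece, $v=k(u-u')$ satisfies $\|v\|_4\le1$ and $\|\mathcal Gv\|_1\le2k$. Hence

$$\|v-[v]_{2\lambda}\|_2\le\frac1{2\lambda},\qquad\frac{[v]_{2\lambda}}{2\lambda}\in\mathcal V(k).$$

Apply Lemma 3.3(b) with $\delta=1/(4\lambda^2)$. □

To use higher derivatives, we lift the cube to $(S^2)^d$. Let $x_i$ be the height on the $i$th sphere, rescaled to $[0,1]$. By Archimedes' theorem, $x$ is uniform on the cube. The heat semigroup $e^{t\Delta}$ preserves functions of $x$. On these, the eigenfunctions of $-\Delta$ are products of Legendre polynomials of degrees $\alpha_i$, with eigenvalues $\sum_i\alpha_i(\alpha_i+1)$. In particular, an eigenfunction with eigenvalue at most $k$ lies in the range of $\Pi_k$.

**Lemma 3.5** *For $f\in\mathcal C_d^s$ and $t>0$,*

$$\|\mathcal G(\mathrm{Id}-e^{t\Delta})^{s-1}f\|_8\le Ct^{(s-1)/2}.$$

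**Proof:** Let $Y_1,\dots,Y_{3d}$ be the rotation vector fields, three for each sphere. They commute with $e^{t\Delta}$, and $|\nabla u|^2=\sum_a(Y_au)^2$. For a function of $x$, we have $\mathcal Gu\le\sum_a|Y_au|$. For $h\in\{\pm1\}^{3d}$, put $Y_h=\sum_ah_aY_a$.

By Jensen's inequality, the right side of (2.1) is at most $8(e^{t\Delta}w^{8/7})^{7/8}$. Treating positive and negative parts separately gives, for any $w$,

$$|\nabla e^{t\Delta}w|\le Ct^{-1/2}(e^{t\Delta}|w|^{8/7})^{7/8}.$$

Let $(u_a)$ be $C^1$ functions. If $|w_a|\le w$ for all $a$ and $\|w\|_{8/7}=1$, then

$$\sum_a\langle(\mathrm{Id}-e^{t\Delta})u_a,w_a\rangle=\int_0^t\sum_a\langle\nabla u_a,\nabla e^{\tau\Delta}w_a\rangle\,d\tau\le C\sqrt t\,\Big\|\sum_a|\nabla u_a|\Big\|_8.$$

Khinchin's inequality gives $|\nabla u_a|\le\sqrt2\,E_h|Y_hu_a|$. By duality,

$$\Big\|\sum_a|(\mathrm{Id}-e^{t\Delta})u_a|\Big\|_8\le C\sqrt t\,\max_h\Big\|\sum_a|Y_hu_a|\Big\|_8.$$

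Apply this $s-1$ times, commuting the vector fields with the semigroup. It remains to bound $\sum_a|Y_{h_1}\cdots Y_{h_{s-1}}Y_af|$. At any given point, this equals $Y_{h_1}\cdots Y_{h_s}f$ for a suitable sign vector $h_s$. By the chain rule, the latter is a sum of at most $C$ terms $D^rf[v_1,\dots,v_r]$ with $r\le s$. Only three fields act on each $x_i$, so $|v_j|_\infty\le3^s$. The sum is therefore at most $C$. □

**Proof of the upper bound in Theorem 3.1:** Let $K\ge2$ be a power of two. For $k=2,4,\dots,K$, put

$$u_k=(\mathrm{Id}-e^{\Delta/k})^{s-1}f.$$

Then $|u_k|\le2^s$ and $\|\mathcal Gu_k\|_8\le Ck^{-(s-1)/2}$.

Decompose $f$ into its mean, its components with eigenvalues in $(k/2,k]$, and its component with eigenvalues above $K$. On eigenvalues above $k/2$, the multiplier defining $u_k$ is at least $(1-e^{-1/2})^{s-1}$. Therefore

$$f=\int f+\sum_kB_k\Pi_ku_k+B_\infty u_K,$$

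where the $B$'s are fixed operators of $L_2$ norm at most $C$.

By the first bound of Lemma 3.4, we cover $u_K$ with radius $CK^{-(s+1)/2}$ and entropy $e^{CK}\log2d$. By the second, with $\lambda=2(K/k)^{(s+3)/2}$, we cover $\Pi_ku_k$ with radius $C(k/K)K^{-(s+1)/2}$. The same entropy bound applies, because $k\log^2(2K/k)\le CK$. Rounding the mean costs $C\log K$. Adding the errors and choosing $K$ of order $m$ gives

$$H_2(\epsilon,\mathcal C_d^s)\le e^{Cm}\log2d\qquad(d\ge1,\ 0<\epsilon\le1).\tag{3.8}$$

For $d\ge m$, this is the asserted bound after enlarging $C$.

For $d<m$, let $2^J$ be the least power of two at least $(m/d)^\kappa$. Then $2^{-Js}d^{-(s+1)/2}\le\epsilon$. Let $Q_jf$ be the piecewise Taylor polynomial of degree $s-1$ at the centers of the dyadic cubes of side $2^{-j}$, and put $Q_{-1}=0$.

On each cube of side $2^{-J}$, the function $2^{Js}(f-Q_Jf)$ rescales to a member of $\mathcal C_d^s$. By (3.8) at accuracy $d^{-(s+1)/2}/2$, we cover $f-Q_Jf$ with radius $\epsilon/2$ and entropy $2^{Jd}e^{Cd}$.

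The difference $Q_jf-Q_{j-1}f$ has norm at most $C2^{-js}$ and lies in a fixed space of dimension at most $2^{jd}(d+1)^s$. Cover it with radius $2^{j-J-2}2^{-Js}d^{-(s+1)/2}$. A volume comparison bounds the entropy by

$$C2^{jd}(d+1)^s(J-j+\log2d).$$

Over $0\le j\le J$, these radii sum to at most $\epsilon/2$. The total entropy is at most $(C2^J)^d\le\Gamma(Cm)$. □

**Proof of the upper bound in Theorem 3.2:** Consider first a function $u$ of one variable. By Poincaré's inequality on dyadic intervals, the Walsh sets whose last position is $j$ carry squared mass at most $4^{1-j}\pi^{-2}\|u'\|_2^2$. For $0<\theta\le1$ we have $(1+\theta)^j-1\le\theta2^j$. Hence

$$\sum_S(1+\theta)^{|S|}\hat u(S)^2\le\|u\|_2^2+\theta\|u'\|_2^2.$$

Applying this in each coordinate gives

$$\sum_S(1+\theta)^{|S|}\hat f(S)^2\le\sum_{R\subseteq\{1,\dots,d\}}\theta^{|R|}\|\partial_Rf\|_2^2,\qquad\partial_R=\prod_{i\in R}\partial_i.$$

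For $f\in\mathcal A_d^\gamma$, the function $h\mapsto D^rf(x)[h,\dots,h]/r!$ on $\{\pm1\}^d$ is bounded by $\gamma^r$. Its Walsh coefficients of degree $r$ are the numbers $\partial_Rf(x)$ with $|R|=r$. By Parseval's identity, their squares sum to at most $\gamma^{2r}$.

With $\theta=1/(2\gamma^2)$, the right side above is thus at most $2$. It follows that $\|f-P_kf\|_2\le\epsilon/2$ for $k=C\gamma^2\log(1/\epsilon)$. Since $f\in\mathcal V(k)$, Lemma 3.3(a) completes the proof. □

### 3.4 Lower Bounds

The coordinate functions belong to both classes and are $1/3$ apart in $L_1$. This gives the lower bounds $\log d$.

For the main term in Theorem 3.1, we use the random entire function

$$p(z)=e^{-z\cdot z/2}\sum_\alpha g_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\mathbb C^\nu,$$

where the $g_\alpha$ are independent real standard normal variables and the dot product is bilinear. Its covariance is $E\,p(z)p(w)=e^{-(z-w)\cdot(z-w)/2}$. A union bound over a large cube would control its derivatives only up to a logarithmic factor. We avoid that loss by removing the places where they are large.

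**Lemma 3.6** *For $\nu\ge1$ and $L\ge1$, there is a random smooth function $\chi:[0,L]^\nu\to[0,1]$ with $P\{\chi(x)\ne1\}\le100^{-\nu}$ for each $x$, such that always*

$$|D^r(\chi p)(x)[h_1,\dots,h_r]|\le C\sqrt\nu\,\prod_j|h_j|_2\qquad(0\le r\le s).$$

**Proof:** Distances in this proof are Euclidean. Let $\mathcal N$ be a maximal 1-separated subset of the cube. A ball of radius $R\ge1$ contains at most $(3R)^\nu$ of its points. For $y\in\mathcal N$, let $M(y)$ be the supremum of $|p|$ on the complex ball of radius $2$ about $y$.

The variance of $p$ is bounded on the concentric ball of radius $3$. Cauchy's estimate therefore gives $E|p(z)-p(w)|^2\le C|z-w|^2$ on the ball of radius $2$. By Dudley's bound, $EM(y)\le C\sqrt\nu$.

Fix a large absolute constant $K$, put $R_j=50^j$, and define

$$\mathcal N_0=\{y\in\mathcal N:M(y)>K\sqrt\nu\},$$

$$\mathcal N_{j+1}=\{y\in\mathcal N_j:R_j\le|y-y'|\le10R_j\text{ for some }y'\in\mathcal N_j\}.$$

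These sets are eventually empty.

Membership of $y$ in $\mathcal N_j$ is witnessed by a binary tree with $2^j$ leaves in $\mathcal N_0$, all within $\sum_{i<j}10R_i\le R_j/4$ of $y$. The maximal number $t_j$ of possible trees with a given root satisfies $t_{j+1}\le(30R_j)^\nu t_j^2$. Hence $t_j\le e^{C\nu2^j}$.

Fix such a tree, with leaves $y_a$. Leaves in sibling subtrees of height $i$ are at least $R_i/2$ apart. If $|z_a-y_a|\le2$ and $|\theta_a|\le1$, the covariance formula therefore gives

$$E\Big|\sum_a\theta_ap(z_a)\Big|^2\le C2^j\Big(1+\sum_i2^ie^{-(R_i/2-4)_+^2/2}\Big)\le C2^j.$$

Thus $\sum_aM(y_a)$ is a $C2^{j/2}$-Lipschitz function of $(g_\alpha)$, with mean at most $C2^j\sqrt\nu$. Gaussian concentration and a union bound over trees give, for large $K$,

$$P\{y\in\mathcal N_j\}\le e^{-cK^2\nu2^j}.$$

Choose a maximal $R_j$-separated subset $\mathcal S_j$ of $\mathcal N_j\setminus\mathcal N_{j+1}$. By the definition of $\mathcal N_{j+1}$, its points are more than $10R_j$ apart. Let $\vartheta$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,4]$ and to $1$ on $[9,\infty)$. Put

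$$\chi_j(x)=\prod_{y\in\mathcal S_j}\vartheta(|x-y|^2/R_j^2),\qquad\chi=\prod_j\chi_j.$$

Near any point, at most one factor of $\chi_j$ is nonconstant. Its $r$th derivative thus has Euclidean multilinear norm at most $CR_j^{-r}$. Since $\sum_jR_j^{-1}<\infty$, the derivatives of $\chi$ up to order $s$ have norm at most $C$. Also, for large $K$,

$$P\{\chi(x)\ne1\}\le\sum_j(9R_j)^\nu e^{-cK^2\nu2^j}\le100^{-\nu}.$$

Every $x$ is at distance less than $1$ from some $y\in\mathcal N$. If $y\in\mathcal N_0$, then $\chi$ vanishes near $x$. Otherwise $|p|\le K\sqrt\nu$ on the complex unit ball about $x$, and Cauchy's estimate bounds the derivatives of $p$ at $x$ by $C\sqrt\nu$. Leibniz's rule finishes the proof. □

**Proof of the lower bound in Theorem 3.1:** Let $\nu\le d$. Since $|h|_2\le\sqrt\nu\,|h|_\infty$ in $\mathbb R^\nu$, Lemma 3.6 shows that

$$f(x)=a\,(\chi p)(Lx_1,\dots,Lx_\nu),\qquad a=c\,\nu^{-(s+1)/2}L^{-s},\tag{3.9}$$

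always lies in $\mathcal C_d^s$. By Cauchy–Schwarz, $E\|\chi p-p\|_1\le10^{-\nu}$. Hence $\|\chi p-p\|_1\le1/4$ with probability at least $1/2$.

Integrating the covariance kernel shows that the covariance operator of $p$ on $L_2([0,L]^\nu)$ has norm at most $(3/L)^\nu$. For every fixed $g$, we have $E\|p-g\|_1\ge\sqrt{2/\pi}$. Gaussian concentration gives

$$P\{\|p-g\|_1\le1/2\}\le\exp(-c(L/3)^\nu).$$

The centers of a cover may be averaged over the unused coordinates. It follows that

$$H_1(a/4,\mathcal C_d^s)\ge c(L/3)^\nu-1.$$

Choose $L$ so that $a/4=\epsilon$. Then $L/3\ge(c_2m/\nu)^\kappa$ for a constant $c_2>0$. Take $\nu=\min(d,\lfloor c_2m/4\rfloor)$.

If $\nu=d$, then $(L/3)^\nu\ge\Gamma(c_2m/2)$. Otherwise $(L/3)^\nu\ge4^{\kappa\nu}\ge\Gamma(c_2m/8)$. For small $\epsilon$, these quantities are large uniformly in $d$, so the term $-1$ can be absorbed. □

**Proof of the lower bound in Theorem 3.2:** Put $\nu=\lfloor\epsilon^{-1/4}\rfloor$ and $k=\lfloor c_3\gamma^2\log(1/\epsilon)\rfloor$, with $c_3$ small. Under the hypotheses, $k\ge1$ and $\nu/k\ge\epsilon^{-1/16}$.

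Let $\Omega$ consist of the vectors in $\{0,\pm1\}^\nu$ with exactly $k$ nonzero entries. Its size $N$ satisfies

$$N\ge(\nu/k)^k\ge e^{c\gamma^2\log^2(1/\epsilon)}.$$

For independent uniform signs $\xi_\omega$, define

$$p_\xi(z)=N^{-1/2}\sum_{\omega\in\Omega}\xi_\omega\big(\cos2\pi\omega\cdot z+\sin2\pi\omega\cdot z\big).$$

The functions in parentheses are orthonormal on the real cube.

On the strip $|\operatorname{Im}z|_\infty\le e/\gamma$, averaging over the signs of the entries of $\omega$ gives

$$E|p_\xi(z)|^2\le2\cosh(4\pi e/\gamma)^k\le2\epsilon^{-1/4}.$$

Each $p_\xi$ is periodic and has Lipschitz constant at most $e^{C\nu}$ on this strip. Apply Hoeffding's inequality on a net of $e^{C\nu^2}$ points. For at least half of all $\xi$, we obtain $|p_\xi|\le Q$ throughout the strip, where $Q=C\epsilon^{-3/8}$. For these $\xi$, Cauchy's estimate gives

$$\|D^r(p_\xi/Q)\|\le(r\gamma/e)^r\le r!\gamma^r,$$

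so $p_\xi/Q\in\mathcal A_d^\gamma$.

If two of these normalized functions lie in one $L_1$-ball of radius $\epsilon$, then

$$\|p_\xi-p_{\xi'}\|_2^2\le4\epsilon Q^2\le1.$$

Thus $\xi$ and $\xi'$ differ in at most $N/4$ places. Each ball accounts for at most a fraction $e^{-N/8}$ of all sign vectors. Therefore $H_1(\epsilon,\mathcal A_d^\gamma)\ge N/8-1$. □

## 4 Function Estimation

We first convert the covers into sufficient sample sizes. The estimator minimizes the empirical cost over a finite subset of the class.

**Theorem 4.1** *Let $\mathcal F$ be a subset of $\mathcal C_d^s$ or $\mathcal A_d^\gamma$. Suppose $\Theta(x,\cdot)$ is $L_\Theta$-Lipschitz, $\Theta(\cdot,0)$ is integrable, and the unknown law $P_X$ has density at most $B$. Put $\epsilon'=\epsilon/(4BL_\Theta)$. Let $\hat f$ minimize $\sum_i\Theta(X_i,f(X_i))$ over a maximal subset of $\mathcal F$ whose $L_1$-distances exceed $2\epsilon'$. If*

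$$n\ge\frac{32L_\Theta^2}{\epsilon^2}\Big(H_1(\epsilon',\mathcal F)+\log\frac2\delta\Big),$$

*then*

$$P\big\{I(\hat f)-\inf_{\mathcal F}I>\epsilon\big\}\le\delta.$$

*In particular, for fixed $B,L_\Theta,\delta$ and every $d$, it suffices to take*

$$n=e^{O(\epsilon^{-2/(s+1)})}\log2d\quad\text{for }\mathcal C_d^s,\qquad n=e^{O(\gamma^2\log^2(1/\epsilon))}\log2d\quad\text{for }\mathcal A_d^\gamma.$$

**Proof:** The chosen subset has at most $\exp H_1(\epsilon',\mathcal F)$ members. By maximality, its least expected cost is within $2\epsilon'BL_\Theta=\epsilon/2$ of $\inf_{\mathcal F}I$.

The variables $\Theta(X_i,f(X_i))-\Theta(X_i,0)$ lie in $[-L_\Theta,L_\Theta]$. By Hoeffding's inequality, with probability at least $1-\delta$ their empirical means are within $\epsilon/4$ of their expectations for every $f$ in the subset. This proves the first assertion. Theorems 3.1 and 3.2 give the second. □

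We next show that no estimator improves on the order of these exponents.

**Theorem 4.2** *Let $P_X$ be uniform, and let $\mathcal F$ be $\mathcal C_d^s$ or $\mathcal A_d^\gamma$. Suppose an estimator based on $n$ examples $(X_i,Y_i)$ achieves $\|\hat f-f\|_1\le\epsilon$ with probability at least $1/2$ for every $f\in\mathcal F$.*

*(a) If $Y_i\in\{\pm1\}$ has conditional mean $f(X_i)$, then $n\ge\frac12H_1(2\epsilon,\mathcal F)-1$.*

*(b) If $Y_i=f(X_i)$, $\mathcal F=\mathcal C_d^s$, $\epsilon\le c$ and $d\ge\epsilon^{-2/(s+1)}$, then $n\ge\exp(c\,\epsilon^{-2/(s+1)})$.*

**Proof:** For (a), choose $f$ uniformly from a maximal set whose $L_1$-distances exceed $2\epsilon$. This set has at least $\exp H_1(2\epsilon,\mathcal F)$ members. The estimator identifies $f$ with probability at least $1/2$, while each example carries at most one bit about $f$. Fano's inequality gives the claim.

For (b), draw $f$ from (3.9) with $L=6$ and $\nu=\lfloor cm\rfloor$, where $c$ is chosen so that $\nu\le d$ and $a\ge4\epsilon$. Suppose $n\le2^\nu/8$.

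Conditioning $p$ on $n$ of its values subtracts from its covariance a positive operator of rank at most $n$ and norm at most $2^{-\nu}$. The conditional variance $v(x)\le1$ therefore has average at least $7/8$. Any estimate $\hat p$ based on these values has conditional expected $L_1$ error at least

$$\sqrt{2/\pi}\int\sqrt v\ \ge\ \tfrac78\sqrt{2/\pi}>0.69.$$

By Gaussian concentration, $P\{\|\hat p-p\|_1\le1/2\}\le e^{-c2^\nu}$.

Except with probability $n100^{-\nu}+4\cdot10^{-\nu}$, the cutoff $\chi$ equals $1$ at every sample point and $\|\chi p-p\|_1\le1/4$. On this event, the labels divided by $a$ are values of $p$, and a successful $\hat f/a$ estimates $p$ within $1/2$. The estimator thus succeeds with probability at most

$$e^{-c2^\nu}+n100^{-\nu}+4\cdot10^{-\nu}.$$

For small $\epsilon$ this is less than $1/2$, a contradiction. □
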